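# Hilbertian distances of Rao type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli and Noakes showed that Rao distances between $n$-variate elliptical densities with a common mean depend only on a determinant and on the mean $m$ and variance $\sigma^2$ of the relative log-eigenvalues. They asked which continuous functions of these three numbers are distances. We prove that, for large $n$, every such distance which embeds isometrically in Hilbert space is already close to its limit at $\sigma=\infty$ when $\sigma$ is a large multiple of $n^{-3/2}$. An example shows that this order is best possible. For complex Hermitian matrices we also find the asymptotically exact constant.

*AMS subject classifications:* 62H99; 43A35; 53C35

*Keywords:* Rao distances; Positive definite functions; Hilbert space embeddings

## 1. Introduction

Classical scaling, kernel methods and the construction of Gaussian random fields all call for distances that can be realised between points of a Hilbert space. Rao distances seldom have this property, and a common remedy is to transform them. For densities with a common mean there is a natural class in which to look for the transformed distance. Extending the formula for normal densities [1], Micchelli and Noakes [12, Theorem 1] reduced the Rao distances of elliptical families, for general weighted Fisher information, to the form $F(\det\Lambda_0,m,\sigma)$. They then asked which continuous $F$ give distances. Here we determine how much a distance of this form can retain if it is also required to be Hilbertian.

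Several particular transformations have been examined. Feragen, Lauze and Hauberg [5] showed that Gaussian kernels of a geodesic distance are positive definite at every bandwidth only on flat spaces. Da Costa, Mostajeran, Ortega and Said [3] excluded every bandwidth on real positive definite matrices of order at least 4. Li [10] treats the Matérn family and bounds its admissible length scales in terms of the order of the matrices. As for arbitrary invariant Hilbertian distances, whose study goes back to [4], property (T) makes them bounded on matrices of fixed determinant and order $n\geq3$ [2], and Oh [13] gives uniform rates of approach to the limit. Such general bounds also cover the Hellinger distance, so they cannot force this approach to take place at small Rao distances.

We prove a lower bound which holds for *every* continuous Hilbertian $F$ when $n$ is large. It says that $F$ has almost reached its limiting value once the shapes of the two densities are at a Rao distance which is a large multiple of $1/n$. The order $1/n$ is sharp. Consequently, the best Hilbertian $F$ distorts Rao distances of bounded size by a factor of order $n$, whereas the Hellinger distance, which uses all the eigenvalues, loses only a constant factor. For Hermitian matrices we obtain the exact constant, and an analogue of Schoenberg's theorem [14] in which the mixing measure must vanish below $1/(4\pi^2)$. For real matrices the constant in the exponent is determined only to within a factor of about 8.

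We use the following notation. Let $V_n$ be the real vector space of $n\times n$ Hermitian matrices, of dimension $D:=n^2$, with inner product $\langle x,y\rangle:=\operatorname{Tr}(xy)$, norm $|x|$ and operator norm $\|x\|_{\rm op}$. Let $H_n$ be the set of its positive definite elements, $P_n$ the set of real matrices in $H_n$, and $Q_n$ the set of matrices in $P_n$ of determinant 1. For $\Lambda_0,\Lambda_1\in H_n$, let $\rho_1,\dots,\rho_n$ be the logarithms of the eigenvalues of $\Lambda_0^{-1}\Lambda_1$, and put
$$m:=\frac1n\sum_i\rho_i,\qquad \sigma^2:=\frac1n\sum_i(\rho_i-m)^2,\qquad r(\Lambda_0,\Lambda_1)^2:=\sum_i\rho_i^2=n(m^2+\sigma^2).$$
On $P_n$, the Rao distance between the corresponding normal densities is $r/\sqrt2$.

**Definition 1.** Let $M$ be $P_n$ or $H_n$. A continuous function $F:(0,\infty)\times\mathbb R\times[0,\infty)\to[0,\infty)$ is *Hilbertian on* $M$ when there is a map $\phi$ from $M$ to a real Hilbert space such that
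$$\|\phi(\Lambda_0)-\phi(\Lambda_1)\|=F(\det\Lambda_0,m,\sigma),\qquad \Lambda_0,\Lambda_1\in M.$$

The letters $\gamma$ and $C$ denote positive constants which may change from line to line. They may depend on fixed parameters, but never on $n$ or on the function being estimated. The same applies to the threshold implied by "for large $n$". We set $\kappa_*:=1/(4\pi^2)$.

## 2. Hilbertian distances

Write $\Lambda_i=t_i^{1/n}A_i$ with $\det A_i=1$. Then
$$m=n^{-1}\log(t_1/t_0),\qquad \sqrt n\,\sigma=r(A_0,A_1).\tag{1}$$
The metric axioms alone do not detect the curvature of $Q_n$. Indeed, for $n\ge2$, opening the angle between two geodesics from $0$ to $\pi$ shows that triangles in $Q_n$ have exactly the same triples of side lengths as triangles in the plane. Hence $F$ defines a distance on $P_n$ if and only if $F(t_0,n^{-1}\log(t_1/t_0),|z_0-z_1|)$ is a distance between the points $(t_i,z_i)$ of $(0,\infty)\times\mathbb R^2$. Our main result shows that the Hilbertian condition is far more restrictive.

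**Theorem 1.** *Let either $M=P_n$, $\kappa_-=1/320$ and $\kappa_+=1/39$, or $M=H_n$ and $0<\kappa_-<\kappa_*<\kappa_+$. For large $n$ the following hold.*

(i) *If $F$ is Hilbertian on $M$, then $F_\infty(t,m):=\lim_{\sigma\to\infty}F(t,m,\sigma)$ exists and is finite, and for all $t,m,\sigma$,*
$$\bigl|F(t,m,\sigma)^2-F_\infty(t,m)^2\bigr|\le\bigl(e^{-\kappa_-n^3\sigma^2}+e^{-\gamma n^2}\bigr)F_\infty(t,m)^2 .$$

(ii) *There is a Hilbertian $F$ on $M$ which is a strictly increasing function of $r$, such that $F_\infty=1$ and, for all $t,\sigma$,*
$$1-F(t,0,\sigma)^2\ge e^{-\kappa_+n^3\sigma^2}.$$

We shall reduce this to a statement about functions of one variable.

**Definition 2.** For $M\subset H_n$, let $\Phi(M)$ be the set of continuous $f:[0,\infty)\to\mathbb R$ such that $f(0)=1$, $f$ tends to $0$ at infinity, and the kernel $f(r(\cdot,\cdot))$ is positive definite on $M$. The last condition means that all its finite Gram matrices are positive semidefinite.

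**Theorem 2.** (i) *Let $0<\kappa<\kappa_*$. For large $n$, every $f\in\Phi(H_n)$ satisfies*
$$|f(r)|\le e^{-\kappa n^2r^2}+e^{-\gamma n^2},\qquad r\ge0.$$

(ii) *Let $\kappa>\kappa_*$. For large $n$ there is $f_n\in\Phi(H_n)$, a mixture of the functions $e^{-ar^2}$ with $a>0$, such that $f_n(r)\ge e^{-\kappa n^2r^2}$ for all $r$. Moreover, $f_n(r/n)\to e^{-\kappa r^2}$ locally uniformly as $n\to\infty$.*

Theorem 2 is proved in Section 5. To pass between the various spaces we use three embeddings, each of which is checked by listing the relative eigenvalues.

(a) If $jl\le n$, the map $A\mapsto\operatorname{diag}(A,\dots,A,I)$, with $j$ copies of $A$, takes $H_l$ into $H_n$ and multiplies $r$ by $\sqrt j$.

(b) Identifying $\mathbb C^l$ with $\mathbb R^{2l}$ takes $H_l$ into $P_{2l}$ and multiplies $r$ by $\sqrt2$.

(c) If $1+(n-1)a=n^{-1/2}$, the map $A\mapsto\operatorname{diag}((\det A)^aA,(\det A)^{-1/\sqrt n})$ takes $H_{n-1}$ isometrically into the matrices of determinant 1 in $H_n$. It takes $P_{n-1}$ into $Q_n$.

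**Proof of Theorem 1.** Let $G$ be $SL(n,\mathbb R)$ or $SL(n,\mathbb C)$, according as $M$ is $P_n$ or $H_n$. The action $\Lambda\mapsto g\Lambda g^*$ preserves $\det\Lambda_0$, $m$ and $\sigma$. It therefore induces a continuous action of $G$ by affine isometries on the closed affine hull of $\phi(M)$. For $n\ge3$ such an action has a fixed point [2, Theorems 1.4.15 and 2.12.4], which we take as origin. Then $G$ acts by an orthogonal representation.

For $\det A=1$ write
$$\phi(t^{1/n}A)=p_t+q_t(A),$$
where $p_t$ is the projection onto the invariant vectors. Neither $p_t$ nor $\|q_t(A)\|$ depends on $A$. Fix $t_0,t_1$. Expanding $F^2$ and using (1), we see that
$$\langle q_{t_i}(A),q_{t_j}(B)\rangle=k_{ij}(r(A,B)),\qquad i,j\in\{0,1\},$$
for continuous functions $k_{ij}$, with $k_{01}=k_{10}$. By the Howe–Moore theorem [7], the matrix coefficients of a representation of $G$ without nonzero invariant vectors vanish at infinity. Hence so do the $k_{ij}$, and
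$$F^2=F_\infty^2-2k_{01}(\sqrt n\,\sigma),\qquad F_\infty^2=\|p_{t_0}-p_{t_1}\|^2+k_{00}(0)+k_{11}(0).$$

The functions $k_\pm:=k_{00}+k_{11}\pm2k_{01}$ give the Gram kernels of $q_{t_0}\pm q_{t_1}$. In the Hermitian case, (c) shows that they are nonnegative multiples of elements of $\Phi(H_{n-1})$. In the real case, (a)–(c) show that $k_\pm(\sqrt2\,\cdot)$ are nonnegative multiples of elements of $\Phi(H_l)$, where $l=\lfloor(n-1)/2\rfloor$. Since $\kappa_*/8>1/320$, Theorem 2(i) gives in both cases
$$|k_\pm(\sqrt n\,\sigma)|\le\varepsilon\,k_\pm(0),\qquad \varepsilon:=e^{-\kappa_-n^3\sigma^2}+e^{-\gamma n^2}.$$
Therefore
$$2|k_{01}(\sqrt n\,\sigma)|\le\tfrac12\varepsilon\,(k_+(0)+k_-(0))\le\varepsilon F_\infty^2,$$
which is (i). For (ii), take $F^2=1-f_n(r)$, with $f_n$ given by Theorem 2(ii) for $\kappa=\kappa_+$. This is half the squared distance between unit vectors with Gram kernel $f_n(r)$. $\square$

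## 3. Frequencies

We work on $H_n$ because its invariant harmonic analysis can be transferred to the Euclidean space $V_n$. This classical fact has been applied to random walks in [8] and to the construction of kernels in [9]. For $x\in V_n$ with eigenvalues $x_i$, put
$$J(x):=\prod_{i<j}\frac{\sinh((x_i-x_j)/2)}{(x_i-x_j)/2},\qquad \Theta(x):=\prod_{i<j}\frac{\sin((x_i-x_j)/2)}{(x_i-x_j)/2}.$$
In the coordinates $A=e^x$ the invariant volume $dA$ is $J(x)^2dx$. If $U$ is a Haar distributed unitary matrix, the spherical function with parameter $\lambda\in V_n$ is $J(x)^{-1}\mathbb E\,e^{i\langle U\lambda U^*,x\rangle}$; see [6, Chapter IV] or [9, Proposition 2].

Let $h$ be a continuous integrable function on $H_n$, invariant under unitary conjugation. By these formulas, its spherical transform is the Euclidean Fourier transform $\int\tilde h(x)e^{i\langle\lambda,x\rangle}dx$ of
$$\tilde h(x):=J(x)h(e^x).$$
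We need two consequences. The first is the $L^1$ form of Godement's theorem [3], [9, Theorem 4]:

(G) *The kernel $h(B^{-1/2}AB^{-1/2})$ is positive definite if and only if the Fourier transform of $\tilde h$ is nonnegative.*

Secondly, the spherical transform takes convolutions to products, so $h\mapsto\tilde h$ takes convolution on $H_n$ to Euclidean convolution. Thus, if $\tilde h(-x)=\overline{\tilde h(x)}$ and $f$ is bounded and continuous,
$$\iint f(r(A,B))\,h(A)\overline{h(B)}\,dA\,dB=\int_{V_n}f(|x|)\,J(x)\,(\tilde h*\tilde h)(x)\,dx.\tag{2}$$

Let $\Delta$ be the diagonal matrix with entries $(n+1)/2-i$, so that $|\Delta|^2<n^3$. The Harish-Chandra integral formula gives $J(x)=\mathbb E\,e^{\langle U\Delta U^*,x\rangle}$ and $\Theta(x)=\mathbb E\,e^{i\langle U\Delta U^*,x\rangle}$. A Gaussian integration then yields, for $\tau>0$,
$$\int_{V_n}e^{-|x|^2/(4\tau)}J(x)e^{i\langle\lambda,x\rangle}dx=(4\pi\tau)^{D/2}e^{\tau(|\Delta|^2-|\lambda|^2)}\,\Theta(2\tau\lambda).\tag{3}$$
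For $n=2$, the change of sign in (3) is the one used in [3] to exclude Gaussian kernels. The next lemma makes it available for an arbitrary $f$, with no assumption of integrability.

**Lemma 1.** *For each $f\in\Phi(H_n)$ there is a random element $S$ of $V_n$, whose law is invariant under all orthogonal transformations of $V_n$, such that*
$$f(|x|)=\mathbb E\,e^{i\langle S,x\rangle},\qquad x\in V_n.\tag{4}$$
*If $\tau>0$, $\xi\in V_n$ and $\zeta:=\xi+U\xi U^*$, with $U$ Haar distributed and independent of $S$, then*
$$\mathbb E\bigl[e^{-\tau|S|^2+\langle\zeta,S\rangle}\,\Theta(\zeta-2\tau S)\bigr]\ge0.\tag{5}$$

**Proof.** By (G), the function $e^{-\varepsilon|x|^2}/J(x)$ defines a positive definite kernel on $H_n$. By Schur's theorem, so does its product with $f(|x|)$. A second use of (G) shows that $f(|x|)e^{-\varepsilon|x|^2}$ is positive definite on $V_n$. Let $\varepsilon\to0$ and apply Bochner's theorem to obtain (4).

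Next take
$$\tilde h(x)=e^{-|x|^2/(2\tau)}\,\mathbb E\,e^{-i\langle U\xi U^*,x\rangle/\tau}.$$
Its Fourier transform is a positive multiple of $e^{-\tau|\lambda|^2/2}\,\mathbb E\,e^{\langle U\xi U^*,\lambda\rangle}$. Squaring and inverting, we find that $\tilde h*\tilde h$ is a positive multiple of
$$e^{-|x|^2/(4\tau)}\,\mathbb E\exp\Bigl(\frac{|\zeta'|^2}{4\tau}-\frac{i\langle\zeta',x\rangle}{2\tau}\Bigr),$$
where $\zeta'=U_1\xi U_1^*+U_2\xi U_2^*$ and $U_1,U_2$ are independent Haar matrices. The left side of (2) is nonnegative. Substituting (4) on the right, and using (3) with $\lambda=S-\zeta'/(2\tau)$, gives (5) with $\zeta'$ in place of $\zeta$. Finally, conjugate both $\zeta'$ and $S$ by $U_1^*$. $\square$

We call $S$ the *frequency* of $f$. To use (5) we must know the sign of $\Theta$, and that its size is negligible on the scale $e^{n^2}$. Put $\Xi:=2^{-1/2}\operatorname{diag}(1,-1,0,\dots,0)$.

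**Lemma 2.** *We have $|\Theta|\le1$. Fix $R,R'>0$.*

(i) *If $R<\sqrt2\pi$, then $\Theta(y)\ge e^{-Cn}$ whenever $|y|\le R$.*

(ii) *If $\sqrt2\pi<R<2\sqrt2\pi$, there is $\varepsilon_0>0$, independent of $n$, such that $\Theta(y)\le-e^{-Cn}$ whenever $\|y-R\Xi\|_{\rm op}\le\varepsilon_0$ and $|y|\le R'$.*

**Proof.** Each factor of $\Theta$ has modulus at most 1. On a compact subinterval of $(-\pi,\pi)$ we have $(\sin v)/v\ge e^{-Cv^2}$. Also
$$\sum_{i<j}(y_i-y_j)^2\le n|y|^2.$$
Since $|y_i-y_j|\le\sqrt2|y|$, these inequalities prove (i).

In (ii), put $\theta:=R/\sqrt2\in(\pi,2\pi)$. By Weyl's inequality the ordered eigenvalues of $y$ are within $\varepsilon_0$ of $\theta,0,\dots,0,-\theta$. For small $\varepsilon_0$ the factor belonging to the two extreme eigenvalues is close to $(\sin\theta)/\theta<0$. Every other pair satisfies $|y_i-y_j|/2\le\theta/2+\varepsilon_0<\pi$, so the product of the remaining factors is at least $e^{-Cn}$. $\square$

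## 4. A gap in the frequencies

In this section we show that low frequencies are almost absent, whatever the function $f$. Let $s_*:=1/(\sqrt2\pi)$, so that $s_*^2/2=\kappa_*$.

**Theorem 3.** *Let $0<s<s_*$. For large $n$, the frequency of every $f\in\Phi(H_n)$ satisfies*
$$\mathbb P(|S|\le sD)\le e^{-\gamma D}.$$

Three lemmas lead to the proof. The first excludes frequencies of order $D$ below the threshold. We choose the weight in (5) so that it concentrates on a prescribed value of $|S|/D$ and, at the same time, on a region where $\Theta$ is negative.

**Lemma 3.** *Let $K$ be a compact subset of $(0,s_*)$. For large $n$ and every $f\in\Phi(H_n)$ we have $\mathbb P(|S|/D\in K)\le e^{-\gamma D}$.*

**Proof.** It suffices to prove this for some neighbourhood $I$, independent of $n$ and $f$, of each $s_0\in(0,s_*)$. Choose $R\in(\sqrt2\pi,2\sqrt2\pi)$ with $u_0:=Rs_0<1$, and put
$$z_0:=\frac{R}{1-u_0^2},\qquad \alpha:=\frac{Rz_0}{2}.$$
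We apply (5) with $\tau=\alpha/D$ and $\xi=z_0\Xi/2$. The variable $z:=|\zeta|$ lies almost surely in $(0,z_0]$, and the parallelogram law gives
$$|\zeta-z_0\Xi|^2=|U\xi U^*-\xi|^2=z_0^2-z^2.\tag{6}$$

Write $S=Ds\omega$, where $s\ge0$ and $\omega$ is uniform on the unit sphere, independent of $(s,\zeta)$. Decompose
$$\omega=u\,\zeta/z+\sqrt{1-u^2}\,\omega'.$$
Then $s,\zeta,u$ are independent, and $u$ has density $c_D(1-u^2)^{(D-3)/2}$ on $(-1,1)$. Given these three variables, $\omega'$ is uniform on the unit sphere of $\zeta^\perp$. Inequality (5) reads $\mathbb E[w\,\Theta(y)]\ge0$, where
$$w:=e^{D(szu-\alpha s^2)},\qquad y:=(z-2\alpha su)\,\zeta/z-2\alpha s\sqrt{1-u^2}\,\omega'.$$

Consider, on $[0,\infty)\times[0,z_0]\times(-1,1)$, the function
$$L(s,z,u):=szu-\alpha s^2+\tfrac12\log(1-u^2).$$
Its superlevel sets are compact, and $L\le0$ when $u\le0$. When $u>0$, completing the square in $s$ gives
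$$L\le\frac{u^2}{2(1-u_0^2)}+\frac12\log(1-u^2),$$
with equality exactly when $z=z_0$ and $s=u/R$. The right side is strictly concave in $u^2$ and has a positive maximum $L_0$ at $u=u_0$. So $L$ has the unique maximiser $(s_0,z_0,u_0)$, and at this point $z-2\alpha su=R$.

By (6) and Lemma 2(ii), there are a bounded neighbourhood $N$ of the maximiser and a number $\varepsilon>0$, both independent of $n$, such that $\Theta(y)\le-e^{-Cn}$ on the event
$$\mathcal E:=\{(s,z,u)\in N,\ \|\omega'\|_{\rm op}\le\varepsilon\}.$$
Since $\Theta\le1$, we obtain $e^{-Cn}\mathbb E[w;\mathcal E]\le\mathbb E[w;\mathcal E^c]$, and hence
$$\mathbb E\,w\le e^{Cn}\,\mathbb E[w;\mathcal E^c].\tag{7}$$

The unit sphere of $\mathbb C^n$ has a $\frac14$-net with at most $9^{2n}$ points $v$, and $\|\omega'\|_{\rm op}\le2\max_v|\langle\omega',vv^*\rangle|$. Concentration on the sphere (see [15, Chapters 3 and 4]) therefore gives
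$$\mathbb P(\|\omega'\|_{\rm op}>\varepsilon\mid s,\zeta,u)\le2\cdot9^{2n}e^{-\gamma D}.$$
As $w$ does not involve $\omega'$, for large $n$ this part of $\mathcal E^c$ can be absorbed into the left side of (7). Thus
$$\mathbb E\,w\le e^{Cn}\,\mathbb E[w;(s,z,u)\notin N].\tag{8}$$

Choose $\eta>0$ with $L\le L_0-2\eta$ outside $N$. Then choose open intervals $I\ni s_0$ and $I'\ni u_0$, and $z_1<z_0$, such that $L\ge L_0-\eta$ on $I\times[z_1,z_0]\times I'$. The product of $w$ and the density of $u$ is
$$c_D\,e^{(D-3)L}\,e^{3(szu-\alpha s^2)}.$$
The last factor is bounded above everywhere, and bounded away from zero on $N$. So (8) implies
$$\mathbb P(s\in I)\,\mathbb P(z\ge z_1)\le e^{Cn-\eta(D-3)}.$$

It remains to see that $\mathbb P(z\ge z_1)\ge e^{-Cn}$. By (6), this probability is the invariant measure of a ball of fixed radius in the unitary orbit of $\xi$. The points of the orbit are a fixed multiple of $v_1v_1^*-v_2v_2^*$, with $v_1,v_2$ orthonormal in $\mathbb C^n$. Hence the orbit is covered by $e^{Cn}$ such balls, all of which have the same measure. This proves the lemma. $\square$

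The second lemma reaches all smaller scales, although with a weak bound. It uses the following case of [13, Theorem 1.1]: a single function on $SL(3,\mathbb R)$, vanishing at infinity, dominates the matrix coefficients of $SO(3)$-fixed unit vectors in all unitary representations without nonzero invariant vectors. The cyclic representation generated by any $f\in\Phi(Q_3)$ has no such vectors, because $f$ vanishes at infinity. Since $Q_3$ embeds in $H_n$, there is a bounded function $\Psi$, tending to $0$ at infinity, with
$$|f|\le\Psi\qquad\text{for all }n\ge3\text{ and all }f\in\Phi(H_n).\tag{9}$$

**Lemma 4.** *For large $n$ and every $f\in\Phi(H_n)$ we have $\mathbb P(|S|\le D/10)\le\frac12$.*

**Proof.** Put $X:=|S|^2/D$. For $4\le l\le n$ let $j:=\lfloor n/l\rfloor$ and $v_l:=l^2/j$. By (a), $f(\sqrt j\,\cdot)\in\Phi(H_l)$. Its frequency is $\sqrt j\,S_l$, where $S_l$ is the leading $l\times l$ block of $S$.

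By spherical symmetry $|S_l|^2=l^2XB$, where $B$ is independent of $X$ and is a rescaled beta variable with mean 1 and variance at most $2/l^2$ (or $B=1$ if $l=n$). In particular $\mathbb P(\frac12\le B\le\frac32)\ge\frac12$. Now
$$\bigl(|\sqrt j\,S_l|/l^2\bigr)^2=XB/v_l,$$
and $[1/2000,3/200]\subset(0,s_*^2)$. So Lemma 3, applied on $H_l$, gives
$$\mathbb P(v_l/1000\le X\le v_l/100)\le2e^{-\gamma l^2},\qquad l_0\le l\le n,$$
for an absolute constant $l_0$. Increase $l_0$ so that the sum of these bounds over all $l\ge l_0$ is at most $\frac14$. Since $1\le v_{l+1}/v_l\le2(1+1/l)^3<10$, consecutive intervals overlap. Also $v_n=D$. With $v:=v_{l_0}/1000$ we conclude that
$$\mathbb P(v\le X\le D/100)\le\tfrac14.$$

Observe that $v\to0$ as $n\to\infty$. Let $Z$ be a standard normal variable. By (4), the identity $\mathbb E[S_{11}^2\mid X]=X$ and Jensen's inequality,
$$\mathbb E\,f(|Z|/\sqrt v)=\mathbb E\,e^{-S_{11}^2/(2v)}\ge\mathbb E\,e^{-X/(2v)}\ge e^{-1/2}\,\mathbb P(X\le v).$$
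By (9) the left side tends to $0$ uniformly in $f$. So $\mathbb P(X\le v)\le\frac14$ for large $n$, and the lemma follows. $\square$

The third lemma makes this bound exponentially small. We integrate out one factor of a product space, in the spirit of Matheron's *montée* [11]. This suppresses high frequencies, yet the resulting function must still obey Lemma 4.

**Lemma 5.** *There is an absolute constant $\varepsilon>0$ such that, for large $n$ and every $f\in\Phi(H_n)$, we have $\mathbb P(|S|\le\varepsilon D)\le e^{-\gamma D}$.*

**Proof.** Let $l:=\lfloor n/2\rfloor$, so that $l^2\ge D/5$ for large $n$. Put $\tau:=l^{-2}$, and define $h$ on $H_l$ by $\tilde h(x)=e^{-|x|^2/(2\tau)}$. Set
$$g(a):=\iint_{H_l\times H_l}f\Bigl(\sqrt{a^2+r(B,B')^2}\Bigr)h(B)h(B')\,dB\,dB'.$$
Block diagonal matrices embed $H_l\times H_l$ in $H_n$, so $g(r(\cdot,\cdot))$ is positive definite on $H_l$. By dominated convergence, $g$ is continuous and vanishes at infinity.

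Let $S',S''$ be the two corresponding diagonal blocks of $S$. By (2)–(4), $g(|x|)$ is a positive multiple of
$$\mathbb E\bigl[e^{i\langle S',x\rangle}W\bigr],\qquad W:=e^{-\tau|S''|^2}\,\Theta(2\tau S''),$$
where $\Theta$ is now taken on $V_l$. If $g(0)>0$, uniqueness of Fourier transforms shows that $\mathbb E[W;S'\in\cdot\,]/\mathbb E\,W$ is the law of the frequency of $g/g(0)$. Lemma 4 then gives
$$\mathbb E\,W\le2\,\mathbb E\bigl[e^{-\tau|S''|^2};\,|S'|>l^2/10\bigr],$$
and this is trivially true if $g(0)=0$.

Given $S\neq0$, the ratio $|S''|^2/|S'|^2$ is distributed as a ratio of independent $\chi^2$ variables with $l^2$ degrees of freedom. Hence $\mathbb P(|S''|<|S'|/2)\le e^{-\gamma l^2}$, and
$$\mathbb E\,W\le2e^{-l^2/400}+2e^{-\gamma l^2}.$$

On the other hand, Lemma 2 gives $W\ge e^{-\tau|S''|^2-Cn}$ when $|S''|\le l^2$, and $W\ge-e^{-l^2}$ otherwise. So, for $\varepsilon\le\frac15$,
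$$\mathbb E\,W\ge e^{-5\varepsilon^2D-Cn}\,\mathbb P(|S|\le\varepsilon D)-e^{-l^2}.$$
The constants in these two bounds do not depend on $\varepsilon$. Comparing them for a sufficiently small $\varepsilon$ proves the lemma. $\square$

**Proof of Theorem 3.** Take $\varepsilon$ from Lemma 5 and, if $\varepsilon<s$, apply Lemma 3 to $[\varepsilon,s]$. $\square$

## 5. Sharp bounds for distances

We now translate Theorem 3 into a bound for $f$. Sharpness is shown by a Matérn function whose smoothness grows with the dimension.

**Proof of Theorem 2.** (i) By (4), $f(r)=\mathbb E\,\Omega_D(r|S|)$, where
$$\Omega_D(v):=\Gamma(\nu+1)(2/v)^\nu J_\nu(v)=\prod_{k\ge1}\bigl(1-v^2/j_{\nu,k}^2\bigr),\qquad\nu:=D/2-1.$$
Here $J_\nu$ is the Bessel function and the $j_{\nu,k}$ are its positive zeros. We recall from [16] that $|J_\nu|\le1$, $j_{\nu,1}>\nu$ and $\sum_kj_{\nu,k}^{-2}=1/(2D)$. For $0\le v\le\nu$ the product gives $0\le\Omega_D(v)\le e^{-v^2/(2D)}$. For $v\ge\nu$ and large $n$, Stirling's formula gives $|\Omega_D(v)|\le\Gamma(\nu+1)(2/\nu)^\nu\le e^{-\gamma D}$. Thus
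$$|\Omega_D(v)|\le e^{-v^2/(2D)}+e^{-\gamma D},\qquad v\ge0.\tag{10}$$
Now apply Theorem 3 with $s=\sqrt{2\kappa}$.

(ii) Put $\beta:=\sqrt{2\kappa}\,D$, let $T$ have the gamma distribution with shape $D/2+1$ and rate $\beta^2$, and define
$$f_n(r):=\mathbb E\,e^{-r^2/(4T)}.$$
Since $\mathbb E[1/(4T)]=\kappa D$, Jensen's inequality gives $f_n(r)\ge e^{-\kappa Dr^2}$. Since $4DT\to1/\kappa$ in probability, $f_n(r/n)\to e^{-\kappa r^2}$ locally uniformly.

It remains to prove positive definiteness. For $0<b<\beta$ we have $f_n(r)\le e^{-br}\,\mathbb E\,e^{b^2T}$, and the expectation is finite. Also $J(x)\le e^{|\Delta||x|}$, and $\beta>2|\Delta|$ for large $n$. So $f_n(r(I,\cdot))$ is integrable on $H_n$, and (G) applies.

By (3), the Fourier transform of $f_n(|x|)J(x)$ at $\lambda$ has the sign of
$$\int_0^\infty\tau^De^{-\tau(\beta^2-|\Delta|^2+|\lambda|^2)}\,\Theta(2\tau\lambda)\,d\tau .$$
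This in turn has the sign of $\mathbb E\,\Theta(Y)$, where
$$Y:=\frac{2T'\lambda}{\beta^2-|\Delta|^2+|\lambda|^2}$$
and $T'$ is a gamma variable with shape $D+1$ and rate 1. For every $\lambda$ we have $|Y|\le T'/\sqrt{\beta^2-|\Delta|^2}$.

Because $\kappa>\kappa_*$, we may fix $R$ with $(2\kappa)^{-1/2}<R<\sqrt2\pi$. Chernoff's bound for $T'$ gives $\mathbb P(|Y|>R)\le e^{-\gamma D}$ for large $n$, uniformly in $\lambda$. By Lemma 2(i),
$$\mathbb E\,\Theta(Y)\ge\tfrac12e^{-Cn}-e^{-\gamma D}>0$$
for large $n$ and all $\lambda$. Hence $f_n\in\Phi(H_n)$. $\square$

Schoenberg [14] showed that the continuous radial functions which are positive definite in Euclidean spaces of all dimensions are the mixtures of Gaussians. On $H_n$, after rescaling, exactly the sufficiently narrow Gaussians survive.

**Corollary 1.** *A function $g$ on $(0,\infty)$ is the locally uniform limit, as $n\to\infty$, of functions $f_n(\cdot/n)$ with $f_n\in\Phi(H_n)$ if and only if*
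$$g(r)=\int_{[1/(4\pi^2),\,\infty)}e^{-\kappa r^2}\,d\mu(\kappa)$$
*for a nonnegative measure $\mu$ of mass at most 1.*

**Proof.** As $D\to\infty$, $\Omega_D(v\sqrt D)\to e^{-v^2/2}$ locally uniformly, and by (10) uniformly. So
$$f_n(r/n)=\mathbb E\exp\bigl(-r^2|S|^2/(2D^2)\bigr)+o(1).$$
A subsequence of the laws of $|S|^2/(2D^2)$ converges weakly on $[0,\infty]$. By Theorem 3 the limit gives no mass to $[0,\kappa_*)$, which proves necessity.

Conversely, the set of limits is convex, and is closed under locally uniform convergence on $(0,\infty)$. By Theorem 2(ii) it contains $e^{-\kappa r^2}$ for all $\kappa>\kappa_*$. It therefore contains $0$ and all the stated mixtures. $\square$

Let $K(M)$ be the infimum of the numbers $K$ for which some Hilbertian $F$ on $M$ satisfies
$$r/K\le F(\det\Lambda_0,m,\sigma)\le r\qquad\text{whenever } r=r(\Lambda_0,\Lambda_1)\le1.\tag{11}$$

**Corollary 2.** *For large $n$ we have $n/18\le K(P_n)\le n/6$. Moreover, $K(H_n)/n\to1/(2\pi)$.*

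**Proof.** Suppose that (11) holds, and consider pairs of determinant 1. Theorem 1(i) at $r=1$ gives $F_\infty(1,0)\ge(1-o(1))/K$. At $r=v/n$, with $v>0$ fixed, it gives
$$v^2/n^2\ge\bigl(1-e^{-\kappa_-v^2}-o(1)\bigr)F_\infty(1,0)^2.$$
Letting $n\to\infty$ and then $v\to0$, we obtain $\liminf K(M)/n\ge\sqrt{\kappa_-}$.

For the upper bound take $F^2=(1-f_n(r))/(\kappa_+n^2)$, with $f_n$ from Theorem 2(ii) for $\kappa=\kappa_+$. Then $F\le r$. The function $1-f_n$ is concave in $r^2$, so $1-f_n(r)\ge r^2(1-f_n(1))$ for $r\le1$. Also $f_n(1)\to0$, because $f_n(1)\le f_n(v/n)$ for each fixed $v$ once $n\geq v$. Hence $\limsup K(M)/n\le\sqrt{\kappa_+}$. In the real case $\sqrt{320}<18$ and $\sqrt{39}>6$. In the Hermitian case let $\kappa_\pm\to\kappa_*$. $\square$

This loss is caused by the reduction to three variables. The Hellinger distance between centred normal densities is Hilbertian and invariant, and is proportional to
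$$4\Bigl(1-\prod_i\cosh(\rho_i/2)^{-1/2}\Bigr)^{1/2}.$$
From $v^2/2-v^4/12\le\log\cosh v\le v^2/2$ it follows that this expression lies between $r/1.04$ and $r$ whenever $r\le1$, in every dimension.

## 6. Addendum

The closed form of [12, Corollaries 3 and 4] arises from the weights $\psi(t)=e^{-\delta t}$. For these the squared norm of a tangent vector $\Gamma$ at $\Lambda\in P_n$ is
$$(\det\Lambda)^{(\delta-1)/2}\Bigl(b\,(\operatorname{Tr}\Lambda^{-1}\Gamma)^2+c\operatorname{Tr}\bigl((\Lambda^{-1}\Gamma)^2\bigr)\Bigr),\tag{12}$$
with constants satisfying $c>0$ and $nb+c>0$. Let $d$ be the induced distance. If we ask for a Hilbertian function of $d$ alone, then only the ordinary Fisher information, $\delta=1$, admits one.

**Theorem 4.** *If $\delta=1$ and $n$ is large, some continuous strictly increasing function of $d$ is Hilbertian on $P_n$. If $\delta\ne1$ and $n\ge6$, the only continuous function of $d$ which is Hilbertian on $P_n$ is zero.*

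**Proof.** In the coordinates $\Lambda=t^{1/n}A$, the metric (12) is
$$t^{(\delta-1)/2}\bigl((b+c/n)(d\log t)^2+c\,dr^2\bigr),$$
where $dr$ is the line element of $Q_n$. When $\delta=1$, replacing $t$ by a suitable power of $t$ turns $d$ into a multiple of $r$, and Theorem 1(ii) applies.

When $\delta\neq1$ the metric is that of a cone, $dR^2+\theta^2R^2dr^2$, where $\theta>0$ is constant and $R$ is a positive multiple of $t^{(\delta-1)/4}$. By [12, Corollary 3], two matrices with the same value of $R$ are at distance $2R\sin(\frac12\min\{\theta r,\pi\})$.

Suppose that $\varphi(d)$ is Hilbertian, and put $f:=e^{-\varphi^2}$. Then $f(d)$ is positive definite. The diagonal matrices of a given determinant form a Euclidean space of dimension $n-1$ under $r$. So, for every $R>0$,
$$g_R(v):=f\bigl(2R\sin(\tfrac12\min\{v,\pi\})\bigr)$$
is a radial positive definite function on $\mathbb R^{n-1}$. A continuous radial positive definite function on $\mathbb R^N$ has $\lfloor(N-1)/2\rfloor$ derivatives on $(0,\infty)$ [14]. Since $n\ge6$, each $g_R$ is twice differentiable there, and hence so is $f$.

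At $v=\pi$, the second derivative of $g_R$ is $-Rf'(2R)/2$ from the left and $0$ from the right. Thus $f'(2R)=0$ for every $R>0$. So $f$ is constant, and $\varphi=\varphi(0)=0$. $\square$
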